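# Proving the Convergence of Refined Adaptive Zeroth-Order Optimization with One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive zeroth-order (ZO) methods apply Adam-style updates to gradients estimated from function values. For one such method, $\mathcal R$-AdaZO, Shu et al. (2025) give an explicit non-convex guarantee after $\mathcal O(\epsilon^{-4})$ iterations. Their proof needs an auxiliary iterate, a variance-bias analysis of both moment estimates, and a self-bounding Hölder argument. This paper proves the same theorem in about a page with none of these, by summing one identity and using a worst-case bound on the second moment. We obtain **(I)** *the original bound*, with its constants and parameter choices, **(II)** *a smaller bound* under weaker hypotheses, **(III)** *the companion theorem* for ZO-AdaMM, and **(IV)** *a short refinement* in which the variance governs the leading term.

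## 1. Introduction

ZO optimization is used when a loss can be evaluated but its gradient is out of reach. The resulting gradient estimates are noisy, so it is natural to average them before using them to set step sizes. $\mathcal R$-AdaZO (Shu et al., 2025) does this by accumulating the squared first moment in place of the squared gradient estimate. The main theorem of that work, its Thm. 5.9, bounds the average expected gradient norm of the iterates.

The algorithm is simple, but the proof is long because it faces two difficulties. The step combines past gradients with a preconditioner that is neither monotone nor independent of the current sample. In addition, the descent argument controls only a preconditioned gradient norm, so the preconditioner has to be removed afterwards.

We treat the first difficulty with an identity that splits the preconditioned gradient estimate into two steps of the algorithm and a remainder with telescoping weights (Sec. 4.1). For the second, we observe that the first term of the target bound already pays for the largest possible second moment (Sec. 4.2). The complete proof, including the check of the original parameters, is in Appx. A.1–A.4. Its only imported result is the standard gradient formula for spherical smoothing.

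Our contributions are as follows.

- We give a short proof of the convergence theorem for $\mathcal R$-AdaZO, with a smaller bound and a wider range of parameters (Thm. 5.4).
- We remove the theorem's reliance on a variance estimate that can fail when many directions share one sample (Sec. 5.3).
- We extend the proof to ZO-AdaMM (Cor. 5.5) and to a variance-aware bound (Thm. 5.6). The main theorem uses neither extension.

## 2. Related Work

Our argument concerns adaptive ZO methods and borrows its tools from first-order (FO) analysis.

**Adaptive ZO Methods.** Chen et al. (2019b) introduced ZO-AdaMM. Shu et al. (2025) analyze $\mathcal R$-AdaZO by adapting the Adam proofs of Wang et al. (2023) and Zhang et al. (2024), and Qiu et al. (2025) give an analogous guarantee for an estimator that reuses queries. Dbouk et al. (2026) analyze a method with a scalar step size and no momentum. In the FO setting, squared momentum already appears in the second moment of Wang et al. (2021), whose rate takes $\beta_1\to1$, whereas $\beta_1$ is fixed here. We know of no earlier simplification of the proof of Shu et al.

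**Simple Proofs for Adam-Type Methods.** The closest argument to ours is that of Alacaoglu et al. (2020). They solve the momentum recursion for the gradient and sum by parts, which removes the auxiliary iterate from the analysis of AMSGrad, a method with a monotone preconditioner. We take this idea from them. Charging errors to the variation of the preconditioner appears in Chen et al. (2019a), and Shu et al. use a discounted telescoping sum for that purpose. The logarithmic bound in our Lemma 5.2 is known (Ward et al., 2019; Défossez et al., 2022) and is also used by Shu et al. Worst-case bounds on the second moment are likewise standard (Défossez et al., 2022). What we add is the discounted identity (4), which handles momentum and non-monotonicity together, and the observation that the worst-case bound suffices for the variance-dependent theorem.

## 3. Background

The goal is to minimize $F(\boldsymbol\theta)\triangleq\mathbb E_\xi[f(\boldsymbol\theta;\xi)]$ over $\mathbb R^d$ using values of $f$. Products, quotients, roots and inequalities of vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm.

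**ZO Gradient Estimation.** Fix $\mu>0$. Let $\boldsymbol u_1,\dots,\boldsymbol u_K$ be uniform on the unit sphere $\mathbb S^{d-1}$, independent of each other and of $\xi$. The estimator is

$$
\hat\nabla f(\boldsymbol\theta,\xi)\triangleq\frac dK\sum_{k=1}^K\frac{f(\boldsymbol\theta+\mu\boldsymbol u_k;\xi)-f(\boldsymbol\theta;\xi)}{\mu}\,\boldsymbol u_k. \tag{1}
$$

**Adaptive ZO Optimization.** Fix $\beta_1,\beta_2\in(0,1)$, $\eta,\zeta>0$ and deterministic $\boldsymbol\theta_0,\boldsymbol m_0,\boldsymbol v_0$. At iteration $t$, $\mathcal R$-AdaZO draws $\boldsymbol g_t=\hat\nabla f(\boldsymbol\theta_{t-1},\xi_t)$ with fresh randomness and sets

$$
\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\qquad
\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\boldsymbol m_t^2,\qquad
\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\frac{\eta\,\boldsymbol m_t}{\sqrt{\boldsymbol v_t+\zeta}}. \tag{2}
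$$

ZO-AdaMM, in the form studied by Shu et al., has $\boldsymbol g_t^2$ in place of $\boldsymbol m_t^2$. As in their theorem, we assume throughout that $\beta_1\le\sqrt{\beta_2}$, $\beta_2\ge1/2$, $\boldsymbol m_0=\boldsymbol 0$ and $\boldsymbol v_0>\boldsymbol 0$.

**The Target Guarantee.** Under Assumps. 1 and 2 below, Thm. 5.9 of Shu et al. states that

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol\theta_t)\|\le\frac{(1+\beta_1)\sqrt d}{\sqrt{\beta_1(1-\beta_2)}}\,\epsilon^2+\left(\sqrt[4]\zeta+\sqrt{Vd}\right)\epsilon+\mu L\sqrt d, \tag{3}
$$

where

$$
V^2\triangleq\|\boldsymbol v_0\|+(1-\beta_1)\Sigma^2+\frac{\beta_1(1+\beta_1)^2L^2\eta^2d}{(1-\beta_1)^2(1-\beta_2)},\qquad \Sigma^2\triangleq\frac{8(\sigma^2+C^2)d}{K\mu^2}.
$$

Here $1-\beta_2$ and $\eta$ are of order $\epsilon^2$, and $T$ is of order $\epsilon^{-4}$. Their Appx. A.8 fixes the constants so that an explicit inequality holds, which we restate as (13).

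## 4. Simplified Analysis of Adaptive ZO Optimization

This section explains the two ideas behind the proof. We write

$$
b\triangleq\sqrt{\beta_2},\qquad \boldsymbol p_t\triangleq\frac1{\sqrt{\boldsymbol v_t+\zeta}},\qquad \boldsymbol s_t\triangleq\boldsymbol p_t\boldsymbol m_t,
$$

so that $\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta\boldsymbol s_t$ and $\boldsymbol s_0=\boldsymbol 0$.

### 4.1 An Identity for First Moment Estimates

The preconditioner $\boldsymbol p_t$ need not decrease. However, $\boldsymbol v_t+\zeta\ge\beta_2(\boldsymbol v_{t-1}+\zeta)$, so $b\boldsymbol p_t\le\boldsymbol p_{t-1}$. Multiplying $(1-\beta_1)\boldsymbol g_t=\boldsymbol m_t-\beta_1\boldsymbol m_{t-1}$ by $\boldsymbol p_{t-1}$ therefore gives

$$
(1-\beta_1)\,\boldsymbol p_{t-1}\boldsymbol g_t=b\,\boldsymbol s_t-\beta_1\boldsymbol s_{t-1}+\boldsymbol r_t\boldsymbol m_t,\qquad \boldsymbol r_t\triangleq\boldsymbol p_{t-1}-b\,\boldsymbol p_t\ge\boldsymbol 0. \tag{4}
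$$

Each part of (4) is easy to pair with a gradient. On the left, $\boldsymbol p_{t-1}$ is known before $\boldsymbol g_t$ is drawn. On the right, $\boldsymbol s_t$ and $\boldsymbol s_{t-1}$ are actual steps, so they produce differences of function values. The weights $\boldsymbol r_t$ are nonnegative, so they still telescope after absolute values are taken.

### 4.2 A Worst-Case Bound for Second Moment Estimates

When $f$ is bounded, the estimator (1) is bounded by a constant $G$. Each coordinate of $\sqrt{\boldsymbol v_t+\zeta}$ is then at most $\sqrt{\|\boldsymbol v_0\|}+\sqrt\zeta+G^2/\sqrt\zeta$. The last summand looks too large for (3). But the choice of $\beta_2$, both here and in Shu et al., already enforces $G^2/\sqrt\zeta\le\epsilon^2/(1-\beta_2)$. Its contribution is thus covered by the first term of (3), and no variance has to be estimated.

## 5. Theoretical Analysis

We first collect the assumptions and the facts about smoothing (Sec. 5.1). We then bound the steps and the preconditioned gradient norm (Sec. 5.2), and deduce convergence (Sec. 5.3).

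### 5.1 Assumptions and Preliminaries

Both assumptions are those of Shu et al. We use the second only in the last claim of Thm. 5.6.

**Assumption 1.** *For all $\boldsymbol\theta,\boldsymbol\theta',\xi$ and $i\in[d]$, we have $|f(\boldsymbol\theta;\xi)|\le C$ and $|\nabla_iF(\boldsymbol\theta)-\nabla_iF(\boldsymbol\theta')|\le L\|\boldsymbol\theta-\boldsymbol\theta'\|$.*

**Assumption 2.** *For all $\boldsymbol\theta$, we have $\mathbb E_\xi|f(\boldsymbol\theta;\xi)-F(\boldsymbol\theta)|^2\le\sigma^2$.*

Let $F_\mu(\boldsymbol\theta)\triangleq\mathbb E[F(\boldsymbol\theta+\mu\boldsymbol w)]$ with $\boldsymbol w$ uniform on the unit ball, and let $\boldsymbol h_t\triangleq\nabla F_\mu(\boldsymbol\theta_t)$. Define

$$
G\triangleq\frac{2Cd}\mu,\qquad \Delta\triangleq F_\mu(\boldsymbol\theta_0)-\inf F_\mu,\qquad \Lambda\triangleq\sum_{i=1}^d\ln\left(\beta_2^T+\frac{G^2}{v_{0,i}}\right),\qquad M\triangleq\sqrt{\zeta+\|\boldsymbol v_0\|+G^2}. \tag{5}
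$$

The following facts are standard (proof in Appx. A.1).

**Lemma 5.1.** *Under Assump. 1, the estimator (1) has mean $\nabla F_\mu(\boldsymbol\theta)$, and the vectors $\boldsymbol g_t,\boldsymbol m_t,\boldsymbol h_t$ have norm at most $G$. Moreover, $\nabla F_\mu$ is $L\sqrt d$-Lipschitz, and $\|\nabla F-\nabla F_\mu\|\le\mu L\sqrt d$ everywhere.*

### 5.2 Analysis on Steps and Preconditioned Gradients

We begin with a bound that holds on every sample path (proof in Appx. A.2).

**Lemma 5.2.** *Under Assump. 1, $\mathcal R$-AdaZO satisfies $v_{t,i}\le\beta_2^tv_{0,i}+G^2$ and*

$$
\frac1T\sum_{t=1}^T\|\boldsymbol s_t\|^2\le N\triangleq2d+\frac{\Lambda}{(1-\beta_2)T}. \tag{6}
$$

Summing (4) against the gradients then gives the central estimate (proof in Appx. A.3).

**Lemma 5.3.** *Under Assump. 1, $\mathcal R$-AdaZO satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\langle\boldsymbol h_t,\boldsymbol p_t\boldsymbol h_t\rangle\le\mathcal E\triangleq\frac1{1-\beta_1}\left[\frac{(b-\beta_1)\Delta}{\eta T}+L\sqrt d\,\eta N+\frac{G^2d}{\sqrt\zeta}\left(\frac1T+1-\beta_2\right)\right]. \tag{7}
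$$

**Remark.** The three terms are nonnegative. They account for the initial gap, the curvature, and the movement of the preconditioner, respectively.

### 5.3 Convergence Analysis

We can now state the main theorem (proof in Appx. A.4).

**Theorem 5.4.** *Let Assump. 1 hold and let $\epsilon>0$. If $\mathcal E\le\epsilon^2$, then $\mathcal R$-AdaZO satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol\theta_t)\|\le\frac{\epsilon^2}{\sqrt{1-\beta_2}}+\left(\sqrt[4]\zeta+\sqrt[4]{\|\boldsymbol v_0\|}\right)\epsilon+\mu L\sqrt d, \tag{8}
$$

*and hence also (3). The condition $\mathcal E\le\epsilon^2$ holds for the parameters of Shu et al. It also holds whenever*

$$
1-\beta_2\le\frac{(1-\beta_1)\sqrt\zeta\,\epsilon^2}{3G^2d},\qquad
\eta\le\frac{(1-\beta_1)\epsilon^2}{6Ld^{3/2}},\qquad
T\ge\frac3{(1-\beta_1)\epsilon^2}\left[\frac{(b-\beta_1)\Delta}\eta+\frac{G^2d}{\sqrt\zeta}+\frac{L\sqrt d\,\eta\Lambda}{1-\beta_2}\right]. \tag{9}
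$$

**Remark.** For small $\epsilon$, take equality in the first two conditions of (9). Since $\Lambda\le\sum_i\ln(1+G^2/v_{0,i})$, it suffices to take

$$
T=\frac{18Ld^{3/2}\Delta}{(1-\beta_1)\epsilon^4}+\mathcal O(\epsilon^{-2}).
$$

The leading term in the choice of Shu et al. is $288Ld^{3/2}\Delta/((1-\beta_1)^2\epsilon^4)$.

**Remark.** The original proof uses the claim, in its Lemma 5.2, that each coordinate of (1) has variance at most $\Sigma^2$. This can fail because the $K$ directions share one $\xi$. Take $d=1$ and $f(\theta;\xi)=\xi\sin\theta$ with $\xi$ a uniform sign, so that $C=\sigma=1$. At $\theta=0$ the estimator equals $\xi\sin(\mu)/\mu$ for every $K$. Its variance exceeds $\Sigma^2=16/(K\mu^2)$ once $K\sin^2\mu>16$. Thm. 5.4 shows that (3) nevertheless holds for all $K$.

The same proof covers the baseline after one change to Lemma 5.2 (proof in Appx. A.5).

**Corollary 5.5.** *Let Assump. 1 hold and let $\kappa\triangleq1-\beta_1/b>0$. Define $\hat{\mathcal E}$ as in (7), with $N$ replaced by $(1-\beta_1)^2N/\kappa^2$. If $\hat{\mathcal E}\le\epsilon^2$, then ZO-AdaMM satisfies (8). This implies Thm. 5.10 of Shu et al.*

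The bound (8) has no variance term and is the same for both methods. A few more lines bring out the effect of using $\boldsymbol m_t^2$ (proof in Appx. A.6).

**Theorem 5.6.** *Let Assump. 1 hold and let $\nu^2\triangleq\sup_{\boldsymbol\theta}\mathbb E\|\hat\nabla f(\boldsymbol\theta,\xi)-\nabla F_\mu(\boldsymbol\theta)\|^2$. If $\mathcal E\le\epsilon^2$, then $\mathcal R$-AdaZO satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol\theta_t)\|\le\left(\zeta+\|\boldsymbol v_0\|+(1-\beta_1)\nu^2+M\epsilon^2\right)^{1/4}\epsilon+\mu L\sqrt d. \tag{10}
$$

*Under the hypotheses of Cor. 5.5, ZO-AdaMM satisfies (10) with $\nu^2$ in place of $(1-\beta_1)\nu^2$. If Assump. 2 also holds, then $\nu^2\le G^2/K+d\sigma^2/\mu^2$.*

**Remark.** For $K\le8d$ we have $\nu^2\le d\Sigma^2$, so the right side of (10) is at most

$$
M^{1/4}\epsilon^{3/2}+\left(\sqrt[4]\zeta+d^{1/4}\sqrt V\right)\epsilon+\mu L\sqrt d.
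$$

Compared with (3), the first term drops from order $\epsilon$ to order $\epsilon^{3/2}$, and $\sqrt{Vd}$ becomes $d^{1/4}\sqrt V$. When the variance dominates, the leading term for $\mathcal R$-AdaZO is about $(1-\beta_1)^{1/4}$ times that for ZO-AdaMM. This is the effect described by Shu et al. As in their work, it is a comparison of upper bounds.

## 6. Conclusion

The convergence theorem for $\mathcal R$-AdaZO follows from the identity (4), a logarithmic bound on the steps, and the boundedness of the second moment. The argument covers the original parameters and gives a smaller bound. Variance analysis is needed only for the sharper estimate (10), where a one-step recursion is enough.

## References

Alacaoglu, A., Malitsky, Y., Mertikopoulos, P., and Cevher, V. A new regret analysis for Adam-type algorithms. In *Proc. ICML*, 2020. arXiv:2003.09729.

Chen, X., Liu, S., Sun, R., and Hong, M. On the convergence of a class of Adam-type algorithms for non-convex optimization. In *Proc. ICLR*, 2019a.

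Chen, X., Liu, S., Xu, K., Li, X., Lin, X., Hong, M., and Cox, D. ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. In *Proc. NeurIPS*, 2019b.

Dbouk, H., Gazagnadou, N., Reisser, M., and Louizos, C. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

Défossez, A., Bottou, L., Bach, F., and Usunier, N. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

Flaxman, A., Kalai, A. T., and McMahan, H. B. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *Proc. SODA*, 2005.

Qiu, J., Xie, Z., Yan, X., Yang, Y., and Shu, Y. Zeroth-order optimization is secretly single-step policy optimization. arXiv:2506.14460, 2025.

Shu, Y., Zhang, Q., He, K., and Dai, Z. Refining adaptive zeroth-order optimization at ease. In *Proc. ICML*, 2025. arXiv:2502.01014.

Wang, B., Fu, J., Zhang, H., Zheng, N., and Chen, W. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. In *Proc. NeurIPS*, 2023.

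Wang, Y., et al. Rethinking Adam: A twofold exponential moving average approach. arXiv:2106.11514, 2021.

Ward, R., Wu, X., and Bottou, L. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In *Proc. ICML*, 2019.

Zhang, Q., Zhou, Y., and Zou, S. Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. arXiv:2404.01436, 2024.

## A. Proofs

### A.1 Proof of Lemma 5.1

We use the smoothing formula of Flaxman et al. (2005), an instance of the divergence theorem: for continuously differentiable $F$ and $\boldsymbol u$ uniform on $\mathbb S^{d-1}$,

$$
\nabla F_\mu(\boldsymbol\theta)=\frac d\mu\,\mathbb E[F(\boldsymbol\theta+\mu\boldsymbol u)\,\boldsymbol u].
$$

Since $\mathbb E\boldsymbol u=\boldsymbol 0$, the estimator (1) has mean $\nabla F_\mu(\boldsymbol\theta)$. Its norm is at most $G$ because $|f|\le C$. By convexity the same bound holds for $\boldsymbol h_t$ and $\boldsymbol m_t$.

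By Assump. 1, $\nabla F$ is $L\sqrt d$-Lipschitz. The last two claims follow from $\nabla F_\mu(\boldsymbol\theta)=\mathbb E[\nabla F(\boldsymbol\theta+\mu\boldsymbol w)]$ and $\|\boldsymbol w\|\le1$. ∎

### A.2 Proof of Lemma 5.2

Unrolling (2) with $m_{t,i}^2\le G^2$ gives $v_{t,i}\le\beta_2^tv_{0,i}+G^2$. Since $1-x\le\ln(1/x)$ for $x>0$, and $\ln(1/\beta_2)\le2(1-\beta_2)$ for $\beta_2\in[1/2,1)$,

$$
(1-\beta_2)s_{t,i}^2\le\frac{(1-\beta_2)m_{t,i}^2}{v_{t,i}}=1-\frac{\beta_2v_{t-1,i}}{v_{t,i}}\le\ln\frac{v_{t,i}}{v_{t-1,i}}+2(1-\beta_2).
$$

Sum over $t$ and $i$. The logarithms telescope to $\sum_i\ln(v_{T,i}/v_{0,i})\le\Lambda$, which gives (6). ∎

### A.3 Proof of Lemma 5.3

Take the inner product of (4) with $\boldsymbol h_{t-1}$ and sum over $t$. Shifting the index in the $\boldsymbol s_{t-1}$ term and using $\boldsymbol s_0=\boldsymbol 0$, we get

$$
(1-\beta_1)\sum_{t=1}^T\langle\boldsymbol h_{t-1},\boldsymbol p_{t-1}\boldsymbol g_t\rangle
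=\underbrace{\sum_{t=1}^T\langle b\,\boldsymbol h_{t-1}-\beta_1\boldsymbol h_t,\boldsymbol s_t\rangle}_{\mathrm{(I)}}
+\underbrace{\beta_1\langle\boldsymbol h_T,\boldsymbol p_T\boldsymbol m_T\rangle+\sum_{t=1}^T\langle\boldsymbol h_{t-1},\boldsymbol r_t\boldsymbol m_t\rangle}_{\mathrm{(II)}}. \tag{11}
$$

For (I), expand $F_\mu$ to first order at either end of step $t$. By smoothness, both $\langle\boldsymbol h_{t-1},\boldsymbol s_t\rangle$ and $\langle\boldsymbol h_t,\boldsymbol s_t\rangle$ are within $\frac12L\sqrt d\,\eta\|\boldsymbol s_t\|^2$ of $(F_\mu(\boldsymbol\theta_{t-1})-F_\mu(\boldsymbol\theta_t))/\eta$. These differences sum to at most $\Delta/\eta$. Since $\beta_1\le b\le1$, (6) gives

$$
\mathrm{(I)}\le\frac{(b-\beta_1)\Delta}\eta+L\sqrt d\,\eta\,TN.
$$

For (II), all coordinates of $\boldsymbol h_t$ and $\boldsymbol m_t$ are at most $G$ in absolute value. Since $\beta_1\le b$ and $\boldsymbol r_t\ge\boldsymbol 0$,

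$$
\mathrm{(II)}\le G^2\sum_{i=1}^d\left(b\,p_{T,i}+\sum_{t=1}^Tr_{t,i}\right)
=G^2\sum_{i=1}^d\left(p_{0,i}+(1-b)\sum_{t=1}^{T-1}p_{t,i}\right)
\le\frac{G^2d}{\sqrt\zeta}\big(1+(1-\beta_2)T\big),
$$

where the last step uses $p_{t,i}\le1/\sqrt\zeta$ and $b\ge\beta_2$.

Finally, the first $t-1$ iterations determine $\boldsymbol h_{t-1}$ and $\boldsymbol p_{t-1}$, and conditionally on them $\boldsymbol g_t$ has mean $\boldsymbol h_{t-1}$. The left side of (11) therefore has expectation $(1-\beta_1)\sum_{t=0}^{T-1}\mathbb E\langle\boldsymbol h_t,\boldsymbol p_t\boldsymbol h_t\rangle$. Dividing by $(1-\beta_1)T$ gives (7). ∎

### A.4 Proof of Thm. 5.4

**The bound.** Lemma 5.2 gives $p_{t,i}\ge1/M$. By Jensen's inequality and Lemma 5.3,

$$
\left(\frac1T\sum_{t=0}^{T-1}\mathbb E\|\boldsymbol h_t\|\right)^2\le\frac1T\sum_{t=0}^{T-1}\mathbb E\|\boldsymbol h_t\|^2\le M\epsilon^2. \tag{12}
$$

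The last term of (7) shows that $(1-\beta_2)G^2/\sqrt\zeta\le\mathcal E\le\epsilon^2$. Hence

$$
M\le\sqrt{\|\boldsymbol v_0\|}+\sqrt\zeta+\frac{G^2}{\sqrt\zeta}\le\sqrt{\|\boldsymbol v_0\|}+\sqrt\zeta+\frac{\epsilon^2}{1-\beta_2}.
$$

Insert this in (12), take square roots term by term, and use $\|\nabla F(\boldsymbol\theta_t)\|\le\|\boldsymbol h_t\|+\mu L\sqrt d$. This proves (8). The bound (3) follows because $(1+\beta_1)\sqrt{d/\beta_1}\ge1$ and $V^2\ge\|\boldsymbol v_0\|$.

**The parameters.** After substituting $N$, the quantity $\mathcal E$ splits into a multiple of $1-\beta_2$, a multiple of $\eta$, and the terms with a factor $1/T$. The three conditions in (9) bound these parts by $\epsilon^2/3$ each.

With $\kappa=1-\beta_1/b$, Shu et al. (2025, Appx. A.8) choose $\beta_2$, $\eta$ and $T$ by the same split into thirds, so that in our notation

$$
\frac{2\kappa\Delta}{(1-\beta_1)\eta T}+\frac{8L\sqrt d\,\eta N}{\kappa(1-\beta_1)}+\frac{2G^2d}{(1-\beta_1)^2\sqrt\zeta}\left(\frac1T+1-\beta_2\right)+\frac{2\beta_1^2(1-\beta_2)d\sqrt\zeta}{(1-\beta_1)^2}\le\epsilon^2. \tag{13}
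$$

(We correct two misprints there: the gap $\Delta$ is taken at the initial point, where their telescoping sum starts, and $\sqrt\xi$ in their formula for $T$ is read as $\sqrt\zeta$.) Since $b-\beta_1\le\kappa\le1$, each term of $\mathcal E$ is at most the corresponding term of (13). Their parameters therefore satisfy $\mathcal E\le\epsilon^2$. ∎

### A.5 Proof of Cor. 5.5

For ZO-AdaMM, the computation in Appx. A.2 gives the same bound on $v_{t,i}$, and it gives $\sum_{t,i}g_{t,i}^2/v_{t,i}\le TN$. Since $v_{t,i}\ge\beta_2^{t-\tau}v_{\tau,i}$ for $\tau\le t$,

$$
|s_{t,i}|\le(1-\beta_1)\sum_{\tau=1}^t\left(\frac{\beta_1}b\right)^{t-\tau}\frac{|g_{\tau,i}|}{\sqrt{v_{\tau,i}}}.
$$

The right side is a convolution with a kernel of total mass at most $(1-\beta_1)/\kappa$. The triangle inequality in $\ell^2$ therefore gives $\sum_t\|\boldsymbol s_t\|^2\le(1-\beta_1)^2TN/\kappa^2$, an estimate that appears in Wang et al. (2023). The identity (4), Appx. A.3 and the first part of Appx. A.4 now apply with this bound in place of (6), and they yield (8).

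For ZO-AdaMM, Shu et al. (2025, Appx. A.10) choose parameters satisfying (13) with two changes. The second term becomes $8L\sqrt d\,\eta(1-\beta_1)N/\kappa^3$, and each denominator $(1-\beta_1)^2$ becomes $1-\beta_1^2/\beta_2$. Since $1-\beta_1^2/\beta_2\le2(1-\beta_1)$, this expression dominates $\hat{\mathcal E}$ term by term. Their conclusion is (3) with $V^2$ replaced by $\|\boldsymbol v_0\|+(1+\beta_1)\Sigma^2$, which again follows from (8). ∎

### A.6 Proof of Thm. 5.6

The noise $\boldsymbol g_t-\boldsymbol h_{t-1}$ has conditional mean zero. Together with convexity of the squared norm, this gives

$$
\mathbb E\|\boldsymbol m_t\|^2\le\beta_1\mathbb E\|\boldsymbol m_{t-1}\|^2+(1-\beta_1)\mathbb E\|\boldsymbol h_{t-1}\|^2+(1-\beta_1)^2\nu^2.
$$

Summing over $t$ and using (12), we get $\frac1T\sum_{t=1}^T\mathbb E\|\boldsymbol m_t\|^2\le(1-\beta_1)\nu^2+M\epsilon^2$.

Let $a_t\triangleq\max_i\sqrt{v_{t,i}+\zeta}$. Unrolling (2) gives $a_t^2\le\zeta+\|\boldsymbol v_0\|+(1-\beta_2)\sum_{\tau=1}^t\beta_2^{t-\tau}\|\boldsymbol m_\tau\|^2$, and so

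$$
\frac1T\sum_{t=0}^{T-1}\mathbb E[a_t^2]\le\zeta+\|\boldsymbol v_0\|+(1-\beta_1)\nu^2+M\epsilon^2.
$$

Also $\|\boldsymbol h_t\|^2\le a_t\langle\boldsymbol h_t,\boldsymbol p_t\boldsymbol h_t\rangle$. We apply Cauchy–Schwarz, as Zhang et al. (2024) and Shu et al. do, followed by Lemma 5.3 and Jensen's inequality:

$$
\left(\frac1T\sum_{t=0}^{T-1}\mathbb E\|\boldsymbol h_t\|\right)^2\le\frac{\epsilon^2}T\sum_{t=0}^{T-1}\mathbb E[a_t]\le\epsilon^2\left(\frac1T\sum_{t=0}^{T-1}\mathbb E[a_t^2]\right)^{1/2}.
$$

Together with Lemma 5.1, this proves (10). For ZO-AdaMM, replace $\boldsymbol m_\tau$ by $\boldsymbol g_\tau$ in the bound on $a_t^2$ and use $\mathbb E\|\boldsymbol g_t\|^2\le\mathbb E\|\boldsymbol h_{t-1}\|^2+\nu^2$.

It remains to bound $\nu^2$. Given $\xi$, the estimator (1) averages $K$ independent vectors of norm at most $G$, so its conditional variance is at most $G^2/K$. Its conditional mean differs from $\nabla F_\mu(\boldsymbol\theta)$ by $\frac d\mu\mathbb E_{\boldsymbol u}[e(\boldsymbol u)\boldsymbol u]$, where $e(\boldsymbol u)\triangleq f(\boldsymbol\theta+\mu\boldsymbol u;\xi)-F(\boldsymbol\theta+\mu\boldsymbol u)$. The coordinate functions $\sqrt d\,u_i$ are orthonormal for the uniform measure on the sphere, so Bessel's inequality bounds the squared norm of this difference by $(d/\mu^2)\,\mathbb E_{\boldsymbol u}[e(\boldsymbol u)^2]$. Assump. 2 and the law of total variance give $\nu^2\le G^2/K+d\sigma^2/\mu^2$. ∎
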